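# Stochastic Frank-Wolfe with Exponential Step Sizes: Optimality, Adaptivity, and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Frank-Wolfe with momentum (SFW) uses one stochastic gradient and one linear minimization per iteration. Its known rate on convex problems is $O(T^{-1/3})$, and it has been open whether it can reach the optimal rate $O(1/T)$ on strongly convex ones. We settle this question for polytopes under strict complementarity, and the answer depends on whether the horizon $T$ is known. If it is, exponentially decaying step sizes give the last iterate an expected error of $O(1/T)$, with no logarithmic factor in $T$. The schedule uses no information about the function, the feasible set, or the noise. If the horizon is unknown, the best possible rate is $\Theta(t^{-2/3})$: the standard schedule attains it, and no choice of step sizes and momentum parameters improves on it, even for one fixed quadratic on a square.

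## 1 Introduction

Many learning problems have constraints over which linear minimization is much cheaper than projection. For these problems, the simplest stochastic method is SFW (Mokhtari et al., 2020). It keeps a moving average of the stochastic gradients, minimizes the corresponding linear function, and moves towards the minimizer. The same update has recently become popular in deep learning. On a cube it is Signum (Bernstein et al., 2018) with decoupled weight decay, and on a spectral-norm ball it is a form of Muon (Pethick et al., 2025; Sfyraki & Wang, 2025).

The guarantees for SFW are much weaker than those for projected SGD. The method discards the magnitude of the gradient, so its steps do not shrink near the solution unless the schedule makes them shrink. Its gradient estimate is also out of date, and more so when it averages more samples. Projection-free methods that reach the rate $1/T$ avoid these difficulties with inner loops, growing batches, or stored vertices.

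In this paper, we show that changing the schedule is enough. Our contributions are:

- With constant momentum and an exponential step size, SFW converges at the rate $O(\ln T/T)$. With stagewise momentum, it attains the *optimal rate* $O(1/T)$. Both schedules can be set from $T$ alone.
- Without knowledge of $T$, the optimal rate over all schedules is *exactly* $t^{-2/3}$. Knowing the horizon is therefore worth a polynomial factor.
- Without strong convexity or strict complementarity, the first schedule retains the rate $T^{-1/3}$ up to a logarithmic factor.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 contains the guarantees and the main argument. The remaining proofs are in the Appendix.

## 2 Related Work

**One-sample Frank-Wolfe methods** Mokhtari et al. (2020) proved the rate $O(t^{-1/3})$ for SFW on convex problems, and the same exponent appears in recent extensions (Chayti & Fakhouri, 2026). Zhang et al. (2020) obtain $O(t^{-1/2})$ by adding an estimate of the change in the gradient. To our knowledge, no $O(1/T)$ guarantee was known for SFW with a solution on the boundary, and no lower bound covered all schedules in this setting.

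**Fast rates for other methods** Conditional gradient sliding (Lan & Zhou, 2016) has optimal sample complexity under strong convexity. It uses inner loops and growing batches that are set from the problem constants. Garber & Hazan (2016) obtain $O(\ln T/T)$ on polytopes by storing a vertex decomposition of the iterate. Lafond et al. (2015) obtain $\tilde O(1/T)$ using the gradient of the sum of all past losses at every iterate. For unconstrained sign methods, tuned restarts give fast rates under the Polyak-Łojasiewicz condition (Kornilov et al., 2025).

**Strict complementarity** The identification of the optimal face under this condition is classical (Guélat & Marcotte, 1986; Garber, 2020), and our Lemma 3 is a stochastic version of it. With exact gradients, predetermined step sizes give the rate $O(t^{-2})$ (Bach, 2021; Wirth et al., 2023). Harks (2026) proves related bounds for variational inequalities on polytopes.

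**Exponential decay and momentum** Geometrically decaying steps are classical for sharp functions (Goffin, 1977). We tie the decay factor to the horizon, as Li et al. (2021) do for SGD. Our potential is of the type used for Hamiltonian descent (Maddison et al., 2018) and Lion (Chen et al., 2024), and we borrow the cross term between position and momentum from the former. The new ingredient is a delayed version of this potential that tolerates both noise and a discontinuous linear minimization oracle.

## 3 Problem Set-up

**Notation** Norms are Euclidean and $(x)_+=\max\{x,0\}$.

**Setting and Assumptions** We minimize a differentiable function $f$ over a compact convex set $\mathcal X$ of diameter $D>0$. Let $x^\star$ be a minimizer, $f^\star=f(x^\star)$, $g^\star=\nabla f(x^\star)$, and $F=\arg\min_{v\in\mathcal X}\langle g^\star,v\rangle$. Note that $x^\star\in F$.

SFW starts from $x_1\in\mathcal X$ and $d_1=0$. With deterministic $\gamma_t\in[0,1]$ and $\beta_t\in(0,1]$, it iterates
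$$
v_t\in\arg\min_{v\in\mathcal X}\langle d_t,v\rangle,\qquad x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t,\qquad d_{t+1}=(1-\beta_t)d_t+\beta_tg_{t+1},
$$
where $g_t=\nabla f(x_t)+\xi_t$. We use the following assumptions.

- **(A1)** $\nabla f$ is $L$-Lipschitz on $\mathcal X$.
- **(A2)** For some $\mu>0$ and all $x\in\mathcal X$, $\ \langle\nabla f(x),x-x^\star\rangle\ge f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$.
- **(A3)** Conditionally on the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^4\le\sigma^4$.
- **(A4)** For some $r>0$, every point of $\operatorname{aff}F$ within distance $r$ of $x^\star$ lies in $F$. For some $\delta>0$ and all $v\in\mathcal X$, $\ \langle g^\star,v-x^\star\rangle\ge\delta\operatorname{dist}(v,F)$.

We define a condition number and a relative noise level by
$$
K=\max\Big\{2,\ \frac L\mu,\ \frac Dr,\ \frac{LD}\delta,\ \frac{\|g^\star\|}{LD}\Big\},\qquad \nu=\frac\sigma{LD}.
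$$

**Discussion on the assumptions** Strong convexity implies (A2), but (A2) does not require convexity. On a polytope the second part of (A4) is automatic, because it holds at the finitely many vertices and the distance to $F$ is convex. There, (A4) is the usual strict complementarity condition $x^\star\in\operatorname{relint}F$. It also holds on any convex body that contains $x^\star$ in its interior.

**Exponential Step Sizes** Given a switching time $t_0$, define a clock by $s_{t_0}=0$ and $s_{t+1}=s_t+\beta_t$ for all $t$. We use
$$
\gamma_t=\beta_t\rho_t,\qquad \rho_t=\exp\big(-(s_t)_+/16\big),\tag{1}
$$
with one of two choices of momentum.

- **(S1)** $T$ is even, $\beta_t=\beta$, and $t_0=T/2+1$. The step size is constant for half of the run and then decays exponentially.
- **(S2)** Let $S=\lfloor T^{1/3}\rfloor$. For $k=-S,\dots,S-1$, stage $k$ consists of $T_k$ iterations with $\beta_t=1/T_k$, where
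$$
T_k=\Big\lfloor\frac{T}{7(1+\Delta_k)^2}\Big\rfloor,\qquad\Delta_k=\min\{|k|,\ |k-8\ln T|\}.
$$
The time $t_0$ is the first iteration of stage $0$. Since $\sum_k(1+\Delta_k)^{-2}\le4\pi^2/6<7$, there are at most $T$ iterations.

## 4 Convergence and Adaptivity of SFW

### 4.1 Noise, Momentum, and Step Sizes

We first explain the schedule informally. The noise in $d_t$ has size about $\sigma\sqrt\beta$, so an error of $1/T$ calls for $\beta\approx1/T$. The momentum then needs about $1/\beta$ iterations to react, and in this time the iterate can travel a distance of order $\rho=\gamma/\beta$. We therefore want $\rho$ to fall to $T^{-1/2}$, which means step sizes of order $T^{-3/2}$.

On the other hand, weight placed on a point outside $F$ shrinks only by the factor $1-\gamma_t$ per iteration. Removing it requires step sizes of order at least $1/T$. Schedule (1) meets the two requirements in turn: it first removes this weight and then lets $\rho$ decay. A schedule that has to be accurate at all times cannot separate the two tasks.

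### 4.2 Convergence Guarantees

Below, $A$ denotes a quantity bounded by a fixed polynomial in $K$.

**Theorem 1 (Constant momentum).** *Assume (A1)–(A4) and $\beta\le1/(1200K^3)$. SFW with (1) and (S1) satisfies*
$$
\mathbb Ef(x_{T+1})-f^\star\le A\Big(\frac{\sigma^2\beta}L+LD^2e^{-\beta T/64}\Big).
$$

**Choice of $\beta$** The exponent does not involve $K$. Hence $\beta=64\ln T/T$ gives the rate $O(\ln T/T)$ on every instance, once $T$ exceeds a polynomial in $K$. The second schedule removes the logarithm.

**Theorem 2 (Optimal rate).** *Assume (A1)–(A4) and $T\ge A$. The last iterate $x_{\rm end}$ of SFW with (1) and (S2) satisfies*
$$
\mathbb Ef(x_{\rm end})-f^\star\le A\Big(\frac{\sigma^2(1+|\ln\nu|)^2}{LT}+LD^2e^{-T^{1/3}/32}\Big),
$$
*where the first term is zero if $\sigma=0$.*

**Adaptivity and optimality** Schedule (S2) depends on $T$ alone. Its leading term vanishes with the noise, and the other term decays faster than any power of $T$. The rate $1/T$ is optimal among all algorithms, since our setting includes the estimation of a Gaussian mean (see also Agarwal et al., 2012). We do not claim that the dependence on $K$ is optimal.

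**Unknown horizon** The next two results determine the best rate that a single infinite schedule can guarantee at all times. The upper bound uses the schedule of Mokhtari et al. (2020).

**Theorem 3.** *Assume (A1)–(A4). SFW with $\gamma_t=2/(t+8)$ and $\beta_t=4/(t+8)^{2/3}$ satisfies $\mathbb Ef(x_t)-f^\star=O(LD^2t^{-2/3})$, with a constant that depends only on $K$ and $\nu$.*

**Theorem 4.** *Let $\mathcal X=[0,1]^2$, $f(x)=\frac12\|x-(0.1,-1)\|^2$, and $x_1=(1,1)$. Let the $\xi_t$ be independent standard Gaussian vectors, and let the oracle return vertices. For all sequences $\gamma_t\in[0,1]$ and $\beta_t\in(0,1]$,*
$$
\mathbb Ef(x_t)-f^\star>10^{-7}\,t^{-2/3}\quad\text{for infinitely many }t.
$$

This instance satisfies (A1)–(A4). The lower bound also covers any predetermined sequence of batch sizes, because a batch can be formed with momentum parameters $1,\frac12,\frac13,\dots$ and zero step sizes. For projected SGD on strongly convex problems, in contrast, an unknown horizon costs at most a logarithmic factor (Shamir & Zhang, 2013).

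**Convergence without growth or complementarity** Schedule (S1) remains safe when the stronger assumptions fail.

**Theorem 5.** *Assume (A1), (A3), and the first inequality in (A2). If $\beta\le1/2$ and $\nu^2\beta\le1$, SFW with (1) and (S1) satisfies*
$$
\mathbb Ef(x_{T+1})-f^\star\le LD^2\big(3\beta+4(\nu^2\beta)^{1/3}\big)+D\|\nabla f(x_1)\|(1+2\beta T)e^{-\beta T/2}.
$$

### 4.3 Proofs of the Theorems

We prove Theorems 1 and 2 here. The lemmas and the other theorems are proved in the Appendix.

SFW is invariant under rescaling of $x$ and $f$, so in all the upper bounds we take $L=D=1$. Then $\sigma=\nu$, each of $\mu,r,\delta$ is at least $1/K$, and both $\|\nabla f\|$ and $f-f^\star$ are at most $2K$ on $\mathcal X$. The symbol $\lesssim$ hides a fixed polynomial in $K$. Set $a=1/(2K^3)$ and
$$
h_t=f(x_t)-f^\star,\quad y_t=x_t-x^\star,\quad w_t=v_t-x^\star,\quad n_t=\operatorname{dist}(x_t,F),\quad I_t=\mathbf 1\{v_t\notin F\}.
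$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(F-x^\star)$, so that $\Pi g^\star=0$. Let $q(d)=\max_{v\in\mathcal X}\langle d,x^\star-v\rangle$, which is convex and nonnegative. From (A4), (A2), and $\|y_t-\Pi y_t\|\le n_t$, we have
$$
q(d)\ge\|\Pi d\|/K,\qquad\|y_t\|^2\le2Kh_t,\qquad\langle\Pi\nabla f(x_t),y_t\rangle\ge h_t-2Kn_t.\tag{2}
$$

The analysis uses a parameter $\kappa\ge1$ with $\kappa\beta_t\le1$, which the algorithm does not need to know. Starting from $m_1=0$, $Q_1=0$, and $z_1=-\nabla f(x_1)$, define
$$
\begin{aligned}
m_{t+1}&=(1-\kappa\beta_t)m_t+\kappa\beta_td_t, &\quad u_t&=\kappa d_t-(\kappa-1)m_t,\\
Q_{t+1}&=(1-\kappa\beta_t)Q_t+\kappa\beta_tq(d_t), & H_t&=h_t+\rho_tQ_t,\\
z_{t+1}&=(1-\kappa\beta_t)z_t+\kappa\beta_t\xi_{t+1}, & \varepsilon_t&=\|u_t-\nabla f(x_t)\|+\gamma_t.
\end{aligned}
$$
The vector $u_t$ turns out to be a moving average of the gradients with a memory $\kappa$ times shorter than that of $d_t$. The first lemma shows that the potential $H_t$ is charged only for the error of this fresher estimate.

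**Lemma 1.** *Assume (A1) and the first inequality in (A2). Let $\gamma_t=\beta_t\rho_t$ with $0<\rho_t\le1$ and $(1-\beta_t/2)\rho_t\le\rho_{t+1}\le\rho_t$. Then $Q_t\ge q(m_t)$, $\ m_{t+1}=(1-\beta_t)m_t+\beta_tu_t$, and*
$$
H_{t+1}\le H_t-\gamma_t(h_t+Q_t)+\gamma_t\varepsilon_t\le(1-\gamma_t)H_t+\gamma_t\varepsilon_t,\tag{3}
$$
$$
\varepsilon_t\le3\rho_t/\kappa+\|z_t\|.\tag{4}
$$

**Lemma 2.** *(i) Let $\theta_t\in[0,1]$, $C\ge0$, $b_t>0$, and $b_{t+1}\ge(1-\theta_t/2)b_t$. If $U_1\le Cb_1$ and $U_{t+1}\le(1-\theta_t)U_t+C\theta_tb_t$, then $U_t\le2Cb_t$.*

*(ii) Under (A3), $\zeta_t=(\mathbb E\|z_t\|^4)^{1/2}$ satisfies $\zeta_{t+1}\le(1-\kappa\beta_t)\zeta_t+4\kappa^2\beta_t^2\sigma^2$.*

**Lemma 3.** *Assume (A1)–(A4) and the conditions of Lemma 1. Let $b_1\ge1$ and $b_{t+1}\ge(1-\gamma_t/2)b_t$. Suppose that $\varepsilon_t\le a/200+Z_t$, where $Z_t\ge0$ and $\mathbb EZ_t^2\le Cb_t$ with $C\ge1$. Then $H_t\le a/200+R_t$ for some $R_t\ge0$, and*
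$$
\mathbb ER_t^2+\mathbb EI_t+\mathbb En_t\lesssim Cb_t.
$$

The last lemma holds on every sample path. It shows that the error keeps up with $\rho_t^2$ until it reaches the level of the accumulated disturbances.

**Lemma 4.** *Assume (A1), (A2), and (A4). Run $T'\ge t_0$ iterations with (1), where $\kappa=1200K^3$ and $\kappa\beta_t\le1$. Define $J_t=\gamma_t(\|z_t\|-a\rho_t/200)_+$ and*
$$
N=2(H_{t_0}-a/8)_++Kn_{t_0}+\sum_{t=t_0}^{T'}(2J_t+K\gamma_tI_t).
$$
*Then $h_{T'+1}\le\rho_{T'+1}^2+202N$.*

**Proof of Theorems 1 and 2.** Take $\kappa=1200K^3$ and let $T'$ be the number of iterations. For (S2) we have $T_k\ge\lfloor T^{1/3}/28\rfloor\ge\kappa$ once $T\ge A$, so $\kappa\beta_t\le1$ for both schedules. In both cases the clock runs from $s_1=-S$ to $s_{T'+1}=S$, where $S=\beta T/2$ for (S1). Define
$$
\lambda^2=e^{-S/32}+\begin{cases}\sigma^2\beta&\text{for (S1)},\\ \sigma^2(1+|\ln\sigma|)^2/T&\text{for (S2)}.\end{cases}
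$$
We must show that $\mathbb Eh_{T'+1}\lesssim\lambda^2$. Since $h_t\le2K$, we may assume $\lambda\le1$. Let
$$
s^\star=16\ln(1/\lambda),\qquad b_t=\lambda^2e^{|s_t|/32},\qquad b_t'=\lambda^2e^{|s_t-s^\star|/32}.
$$

We first check that, for an absolute constant $C_0$,
$$
\sigma^2\beta_t\le C_0\min\{b_t,b'_t\}.\tag{5}
$$
This is immediate for (S1) and for $\sigma=0$. In stage $k$ of (S2), we have $s_t\in[k,k+1)$ and $\beta_t\le14(1+\Delta_k)^2/T$. The bound by $b_t$ follows from $\Delta_k\le1+|s_t|$.

For the bound by $b'_t$, set $\Lambda=\lambda\sqrt T$. Then $\Delta_k\le1+|s_t-s^\star|+16|\ln\Lambda|$, so it suffices to show that $\sigma(1+|\ln\Lambda|)\le2\Lambda$. The function $x/(1+|\ln x|)$ is nondecreasing, and it is at least $\sigma/2$ at $x=\sigma(1+|\ln\sigma|)\le\Lambda$. This proves (5).

Both $b_t$ and $b'_t$ start at a value of at least $1$, and each step multiplies them by at least $e^{-\beta_t/32}$. Lemma 2 and (5) therefore give
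$$
\zeta_t\lesssim\min\{b_t,b_t'\}.
$$
Moreover, $\gamma_t=\beta_t$ before $t_0$ and $b_t$ increases afterwards, so $b_{t+1}\ge(1-\gamma_t/2)b_t$. As $3/\kappa=a/200$, inequality (4) lets us apply Lemma 3 with $Z_t=\|z_t\|$. We obtain
$$
\mathbb E(H_{t_0}-a/8)_+\le\mathbb E(R_{t_0}-a/10)_+\le\tfrac{10}a\mathbb ER_{t_0}^2\lesssim\lambda^2,\qquad\mathbb En_{t_0}\lesssim\lambda^2,
$$
and $\gamma_t\mathbb EI_t\lesssim\lambda^2\beta_te^{-s_t/32}$ for $t\ge t_0$.

Next, we bound $J_t$. Using $(x-c)_+\le\min\{x,x^4/c^3\}$ and $\rho_t=\lambda e^{-(s_t-s^\star)/16}$,
$$
\mathbb EJ_t\lesssim\beta_t\min\{\rho_t\zeta_t^{1/2},\ \zeta_t^2/\rho_t^2\}\lesssim\lambda^2\beta_te^{-|s_t-s^\star|/32}.
$$
The last step uses $\zeta_t\lesssim b_t'$, with the first term of the minimum if $s_t\ge s^\star$ and the second otherwise.

For every $s$, comparison with an integral gives $\sum_t\beta_te^{-|s_t-s|/32}\le64e^{1/32}$. Hence $\mathbb EN\lesssim\lambda^2$. Finally, $\rho_{T'+1}^2=e^{-S/8}\le\lambda^2$, and Lemma 4 completes the proof. ∎

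## 5 Conclusion

Under quadratic growth and strict complementarity, the optimal last-iterate rate of SFW is $1/T$ with a known horizon and $t^{-2/3}$ without one. The faster rate requires no change to the algorithm and no knowledge of the problem. We leave open the best dependence on $K$ and the best rate when strict complementarity fails.

## A Appendix

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** Convexity of $q$ gives $Q_t\ge q(m_t)$ by induction. Substituting the definition of $u_t$ gives the recursion for $m_t$, and also
$$
u_{t+1}=(1-\kappa\beta_t)u_t+\kappa\beta_tg_{t+1}.
$$
We have $q(d_t)=-\langle d_t,w_t\rangle$ and $Q_t\ge q(m_t)\ge-\langle m_t,w_t\rangle$. Therefore
$$
Q_{t+1}=(1-\beta_t)Q_t+\beta_t\big(\kappa q(d_t)-(\kappa-1)Q_t\big)\le(1-\beta_t)Q_t-\beta_t\langle u_t,w_t\rangle.
$$
By (A1) and the first inequality in (A2),
$$
h_{t+1}\le(1-\gamma_t)h_t+\gamma_t\langle\nabla f(x_t),w_t\rangle+\gamma_t^2/2.\tag{6}
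$$
Multiply the bound on $Q_{t+1}$ by $\rho_t$ and add (6). Since $\|w_t\|\le1$, $Q_{t+1}\ge0$, and $\rho_{t+1}\le\rho_t\le1$, we get (3).

The vector $\ell_t=u_t-\nabla f(x_t)-z_t$ satisfies $\ell_1=0$ and
$$
\ell_{t+1}=(1-\kappa\beta_t)\big(\ell_t+\nabla f(x_t)-\nabla f(x_{t+1})\big).
$$
If $\|\ell_t\|\le2\rho_t/\kappa$, then
$$
\|\ell_{t+1}\|\le(1-\kappa\beta_t)\frac{2\rho_t}\kappa+\beta_t\rho_t=\frac{2\rho_t}\kappa\Big(1-\frac{\kappa\beta_t}2\Big)\le\frac{2\rho_{t+1}}\kappa.
$$
Together with $\gamma_t\le\rho_t/\kappa$, this proves (4). ∎

**Proof of Lemma 2.** Part (i) follows by induction from $2(1-\theta_t)+\theta_t=2(1-\theta_t/2)$. For part (ii), expanding the square gives
$$
\|X+Y\|^4\le\|X\|^4+4\|X\|^2\langle X,Y\rangle+8\|X\|^2\|Y\|^2+3\|Y\|^4.
$$
Take $X=(1-\kappa\beta_t)z_t$ and $Y=\kappa\beta_t\xi_{t+1}$. The second term has mean zero. By Cauchy-Schwarz, the expectation of the right side is at most $\big((\mathbb E\|X\|^4)^{1/2}+4(\mathbb E\|Y\|^4)^{1/2}\big)^2$. ∎

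**Proof of Lemma 3.** Let $R_1=2K$ and $R_{t+1}=(1-\gamma_t)R_t+\gamma_tZ_t$. By (3), $H_t\le a/200+R_t$. Convexity of the square and Lemma 2(i) give $\mathbb ER_t^2\lesssim Cb_t$.

By (2), $\|y_t\|\le\frac1{4K}+K\|y_t\|^2\le\frac1{4K}+2K^2H_t$. Hence
$$
\|u_t-g^\star\|\le\|y_t\|+\varepsilon_t\le\tfrac1{2K}+X_t,\qquad X_t=2K^2R_t+Z_t.
$$
Let $Y_1=K$ and $Y_{t+1}=(1-\beta_t)Y_t+\beta_tX_t$. The recursion for $m_t$ gives $\|m_t-g^\star\|\le\frac1{2K}+Y_t$. Since $\beta_t\ge\gamma_t$, Lemma 2(i) also gives $\mathbb EY_t^2\lesssim Cb_t$. The momentum $d_t$ is a convex combination of $u_t$ and $m_t$, so
$$
\|d_t-g^\star\|\le\tfrac1{2K}+X_t+Y_t.
$$

Suppose that $v_t\notin F$, and let $v'$ be its projection onto $F$. By (A4),
$$
0\ge\langle d_t,v_t-v'\rangle\ge\big(1/K-\|d_t-g^\star\|\big)\|v_t-v'\|.
$$
So $I_t=1$ forces $X_t+Y_t\ge1/(2K)$, and Markov's inequality for the square gives $\mathbb EI_t\lesssim Cb_t$. Finally, convexity of the distance gives
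$$
n_{t+1}\le(1-\gamma_t)n_t+\gamma_tI_t,\tag{7}
$$
and Lemma 2(i) bounds $\mathbb En_t$. ∎

**Proof of Lemma 4.** Let $N_t$ be defined like $N$, with the sum stopped at $t-1$. For $t\ge t_0$, (4) and (7) give
$$
\gamma_t\varepsilon_t\le\beta_ta\rho_t^2/100+J_t,\qquad Kn_t\le N.\tag{8}
$$
Define $W_t=\langle\Pi m_t,y_t\rangle$ and $V_t=H_t-W_t/4$. Whenever $H_t\le a\rho_t^2$, (2) and $Q_t\ge q(m_t)$ imply
$$
\|y_t\|\le\rho_t/K,\qquad\|\Pi m_t\|\le KQ_t\le1,\qquad|W_t|\le\rho_tQ_t,\qquad\tfrac34H_t\le V_t\le\tfrac54H_t.\tag{9}
$$

Let $\tau$ be the first $t\in[t_0,T']$ with $a\rho_t^2<100N$, or $\tau=T'+1$ if there is none. If $\tau>t_0$, we claim that
$$
H_t\le a\rho_t^2\quad\text{and}\quad V_t\le a\rho_t^2/4+N_t\qquad\text{for }t_0\le t\le\tau.\tag{10}
$$
At $t_0$ we have $\rho_{t_0}=1$ and $H_{t_0}\le a/8+N_{t_0}/2\le a$, so (9) gives the claim.

Suppose that (10) holds at some $t<\tau$. Then $N\le a\rho_t^2/100$, so $H_t\le\frac43V_t\le0.35a\rho_t^2$. By (3) and (8),
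$$
H_{t+1}\le0.37a\rho_t^2\le a\rho_{t+1}^2.
$$

For the second part of (10), expand
$$
W_{t+1}=(1-\beta_t)(1-\gamma_t)W_t+(1-\beta_t)\gamma_t\langle\Pi m_t,w_t\rangle+\beta_t\langle\Pi u_t,y_{t+1}\rangle.
$$
The first term is at least $W_t-2\beta_t|W_t|\ge W_t-2\gamma_tQ_t$.

If $v_t\in F$, then $\langle\Pi m_t,w_t\rangle=\langle m_t,w_t\rangle\ge-Q_t$. Otherwise this inner product is at least $-1$ by (9). So the second term is at least $-\gamma_t(Q_t+I_t)$.

For the third term, note that $\|\Pi\nabla f(x_t)\|\le\|y_t\|\le\rho_t$, that $\|y_{t+1}-y_t\|\le\gamma_t$, and that $\|y_{t+1}\|\le\rho_t/K+\gamma_t\le\rho_t$. Hence
$$
\langle\Pi u_t,y_{t+1}\rangle\ge\langle\Pi\nabla f(x_t),y_t\rangle-\rho_t\varepsilon_t\ge h_t-2Kn_t-\rho_t\varepsilon_t.
$$
Altogether,
$$
W_{t+1}\ge W_t+\beta_th_t-3\gamma_tQ_t-2K\beta_tn_t-\gamma_t\varepsilon_t-\gamma_tI_t.
$$
Combining this with (3), and then using (8), (9), and (10), we get
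$$
\begin{aligned}
V_{t+1}&\le V_t-\tfrac14\beta_tH_t+\tfrac54\gamma_t\varepsilon_t+\tfrac12K\beta_tn_t+\tfrac14\gamma_tI_t\\
&\le(1-\beta_t/5)V_t+\big(\tfrac1{80}+\tfrac1{200}\big)\beta_ta\rho_t^2+N_{t+1}-N_t\\
&\le(1-0.13\beta_t)\,a\rho_t^2/4+N_{t+1}.
\end{aligned}
$$
Since $\rho_{t+1}^2=e^{-\beta_t/8}\rho_t^2\ge(1-0.13\beta_t)\rho_t^2$, the induction is complete.

Whether or not $\tau>t_0$, we now have $H_\tau\le a\rho_\tau^2+N$. Moreover, $\sum_{t\ge\tau}\beta_t\rho_t^2\le9\rho_\tau^2$, because $\rho_t^2-\rho_{t+1}^2\ge\beta_t\rho_t^2/9$. Summing (3) from $\tau$ and using (8) gives
$$
H_{T'+1}\le2a\rho_\tau^2+2N.
$$
Either $\tau=T'+1$ or $a\rho_\tau^2<100N$, and the lemma follows in both cases. ∎

### A.2 Proof of Theorem 3

In this proof, constants may depend on $K$ and $\sigma$. Take $\kappa=1$, so that $u_t=d_t$. The conditions on $\rho_t$ and $b_t$ in Lemmas 1 and 3 hold for $\rho_t=\frac12(t+8)^{-1/3}$ and $b_t=(9/(t+8))^{2/3}$.

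Lemma 2 and (4) give $\zeta_t+\mathbb E\varepsilon_t^2=O(b_t)$. Lemma 3 with $Z_t=\varepsilon_t$ gives $\mathbb EI_t+\mathbb En_t=O(b_t)$. Squaring (3) and applying Lemma 2(i) gives $\mathbb Eh_t^2=O(b_t)$.

Fix a large $T$ and consider the window $[t_1,T]$, where $t_1=\lceil T/2\rceil$. Let $\Gamma_t=\sum_{i=t}^T\gamma_i$, so that $\Gamma_{t_1}=\Theta(1)$. Let $\bar n$ be the maximum of $n_t$ over the window. By (7), $\mathbb E\bar n=O(T^{-2/3})$.

We first control the errors on all final segments of the window. The martingale differences $M_t=\|z_{t+1}\|^2-\mathbb E[\|z_{t+1}\|^2\mid\text{past}]$ satisfy $\mathbb EM_t^2=O(\beta_t^2\zeta_t+\beta_t^4)=O(T^{-2})$, and
$$
\beta_t\|z_t\|^2\le\|z_t\|^2-\|z_{t+1}\|^2+\beta_t^2\sigma^2+M_t.
$$
Sum this over the last $j\ge T^{2/3}$ indices of the window. It follows that the mean of $\|z_t\|^2$ over these indices is at most $O(T^{-2/3})+\Xi_j$, where $\Xi_j\ge0$ and $\mathbb E\Xi_j=O(T^{-1/3}j^{-1/2})$.

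Let $j$ range over the length of the window and the numbers $2^i\lceil T^{2/3}\rceil$, $i\ge0$, below it. Over these values, $\sum_j\mathbb E\Xi_j=O(T^{-2/3})$. Any final segment of length $l$ lies in one of these segments with $j\le2l+2T^{2/3}$. Cauchy-Schwarz and (4) therefore give a random variable $B\ge0$ with $\mathbb EB^2=O(T^{-2/3})$ such that
$$
\sum_{i=t}^T\gamma_i\varepsilon_i\le B\,(\Gamma_t+T^{-1/3})\qquad\text{for all }t\in[t_1,T].\tag{11}
$$

Since $v_t$ minimizes $\langle d_t,\cdot\rangle$, we have $\langle\nabla f(x_t),w_t\rangle\le-q(\nabla f(x_t))+\|d_t-\nabla f(x_t)\|$. So (6) gives
$$
h_{t+1}\le h_t-\gamma_tq(\nabla f(x_t))+\gamma_t\varepsilon_t.\tag{12}
$$
If $h_t>4Kn_t$, then (2) gives $q(\nabla f(x_t))\ge\sqrt{ah_t}/2$. Define
$$
\bar h=4K\bar n+\tfrac4a\big(B+h_{t_1}/\Gamma_{t_1}\big)^2.
$$
Then $\mathbb E\bar h=O(T^{-2/3})$, and $q(\nabla f(x_t))\ge B+h_{t_1}/\Gamma_{t_1}$ whenever $h_t>\bar h$ in the window.

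If $h_t>\bar h$ throughout the window, summing (12) and using (11) gives $h_{T+1}\le BT^{-1/3}$. Otherwise, summing from the last $t$ in the window with $h_t\le\bar h$ gives $h_{T+1}\le\bar h+B(\gamma_{t_1}+T^{-1/3})$. The second bound thus holds in both cases, and its expectation is $O(T^{-2/3})$. ∎

### A.3 Proof of Theorem 4

We show that accuracy in the first coordinate forces steps that are too small for the second coordinate to converge.

The two coordinates evolve separately. In this proof, $x_t,d_t,v_t,g_t$ denote first coordinates and $x'_t,v'_t$ denote second coordinates. For $t\ge2$ we have $v_t=\mathbf 1\{d_t<0\}$ almost surely. The minimizer is $(0.1,0)$, and
$$
h_t\ge\tfrac12(x_t-0.1)^2+x_t'.
$$
Suppose that the theorem fails. For a large $n$, set $\epsilon=10^{-3}n^{-1/3}$, so that $\mathbb E(x_t-0.1)^2\le\epsilon^2$ for all $t\ge n$. We have $|v_t-0.1|\ge0.1$ and
$$
\gamma_t(v_t-0.1)=(x_{t+1}-0.1)-(1-\gamma_t)(x_t-0.1).\tag{13}
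$$
Taking absolute values and expectations gives $\gamma_t\le20\epsilon$ for $t\ge n$.

**Claim.** *For $P=\lfloor(100\epsilon)^{-2}\rfloor$ and every $i\ge n$, $\ \sum_{t=i}^{i+P-1}\gamma_t<440\epsilon$.*

If not, this window begins with two consecutive blocks $B_1,B_2$, each with total step size between $200\epsilon$ and $220\epsilon$. Let $\bar v_l$ be the $\gamma$-weighted mean of $v_t$ over $B_l$. Summing (13) over a block gives
$$
\mathbb E|\bar v_l-0.1|\le\frac{2\epsilon+220\epsilon^2}{200\epsilon}\le0.015.
$$

Let $\mathbb E_0$ refer to the process that is unchanged up to time $i$, but in which $g_{i+1},\dots,g_{i+P-1}$ are independent standard Gaussians. By the chain rule, the Kullback-Leibler divergence of the true process from this one is
$$
\tfrac12\sum_{t=i+1}^{i+P-1}\mathbb E(x_t-0.1)^2\le P\epsilon^2/2.
$$
By Pinsker's inequality, the total variation distance is at most $\epsilon\sqrt P/2\le0.005$. Hence
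$$
\mathbb E_0\big[|\bar v_1-0.1|+|\bar v_2-0.1|\big]\le0.04.\tag{14}
$$

In the modified process, condition on $d_i$. For $t>i$ in the window, $d_t$ is Gaussian with mean $\pi_td_i$ and standard deviation $\varsigma_t>0$, where
$$
\pi_t=\prod_{j=i}^{t-1}(1-\beta_j),\qquad\varsigma_i=0,\qquad\varsigma_{t+1}^2=(1-\beta_t)^2\varsigma_t^2+\beta_t^2.
$$
Let $k>i$ be the last index of $B_1$, and let $\Phi$ be the standard Gaussian distribution function. There are two cases.

- Suppose that $\pi_kd_i\ge\varsigma_k$. Up to time $k$, $d_t/\pi_t$ is a Gaussian random walk started at $d_i>0$, with final standard deviation at most $d_i$. By Lévy's inequality, it stays positive with probability at least $1-2\Phi(-1)>2/3$. On that event $\bar v_1=0$.
- Suppose that $\pi_kd_i<\varsigma_k$. Then $\pi_td_i<\varsigma_t$ for all later $t$ in the window. Each $v_t$ with $t\in B_2$ therefore equals $1$ with probability at least $\Phi(-1)>0.15$.

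In both cases the conditional expectation of the sum in (14) exceeds $0.05$. This contradiction proves the claim.

Since $P=\lfloor100n^{2/3}\rfloor$, the claim gives, for all large $n$,
$$
\sum_{t=n}^{2n-1}\gamma_t\le440\epsilon\,(n/P+1)\le0.01.
$$
Therefore $\mathbb Ex'_{2n}\ge0.99\,\mathbb Ex'_n$. Iterating this inequality and comparing with $\mathbb Ex_t'\le10^{-7}t^{-2/3}$, we find that $\mathbb Ex'_n=0$ for all large $n$.

However, $\mathbb Ex'_{t+1}=(1-\gamma_t)\mathbb Ex'_t+\gamma_t\mathbb P(v'_t=1)$, and $\mathbb P(v'_t=1)>0$ for all $t\ge2$. A single positive $\gamma_t$ with $t\ge2$ would make this expectation positive at all later times. So the iterate never moves after the first step. It then lies on a segment from $(1,1)$ to a vertex, and no such segment contains $(0.1,0)$. This contradicts $\mathbb Eh_t\to0$. ∎

### A.4 Proof of Theorem 5

Let $G=\|\nabla f(x_1)\|$, so that $H_1\le G$, and let $\pi_t=\prod_{i<t}(1-\gamma_i)$. Splitting $z_t$ into its initial term and its noise terms gives
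$$
\mathbb E\|z_t\|\le G(1-\beta)^{t-1}+\sigma\sqrt{\kappa\beta}\le2G\pi_{t+1}+\sigma\sqrt{\kappa\beta}.
$$
Unrolling (3) and using (4),
$$
\mathbb Eh_{T+1}\le G\pi_{T+1}\Big(1+2\sum_{t=1}^T\gamma_t\Big)+\frac3\kappa+\sigma\sqrt{\kappa\beta}.
$$
We have $\pi_{T+1}\le e^{-\beta T/2}$ and $\sum_t\gamma_t\le\beta T$. The choice $1/\kappa=\max\{\beta,(\sigma^2\beta)^{1/3}\}$ satisfies $1\le\kappa\le1/\beta$ and gives the stated bound. ∎
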